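# Short Proofs for Convolutional Proximal Neural Networks and Plug-and-Play Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Hertrich, Neumayer and Steidl for Plug-and-Play (PnP) forward-backward splitting and ADMM, including their oracle denoiser. It uses only one feature of averaged operators: they either shorten a difference vector or leave it unchanged. The original statement lacks a fixed point assumption and is false without it. Under exactly the original hypotheses, we show that the iterates converge if a fixed point exists and tend to infinity otherwise. Further, we derive the manifold structure of convolutional layers with full filter length from a single quadratic identity.

## 1 Introduction

Plug-and-Play (PnP) algorithms [23] arise from forward-backward splitting (FBS) or the alternating direction method of multipliers (ADMM) when a denoiser takes the place of one proximal step. The resulting iteration need not minimize any functional, so its convergence has to come from properties of the denoiser. For this reason, Hertrich, Neumayer and Steidl [13] introduced convolutional proximal neural networks (cPNNs), which are averaged operators.

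We regard as the main theorem of [13] the convergence of FBS-PnP for averaged denoisers and of ADMM-PnP for $\frac12$-averaged ones [13, Prop. 15], together with its application to an oracle denoiser [13, Lem. 18]. The other principal result of that paper is that convolutional layers with full filter length form a submanifold of the Stiefel manifold [13, Props. 6, 7]. We prove both.

The convergence proof in [13] quotes the Baillon–Haddad theorem [4], the composition rule for averaged operators [8], the Krasnoselskii–Mann theorem [15, 17] and the Moreau decomposition. It overlooks that the Krasnoselskii–Mann theorem needs a fixed point. Nair, Gavaskar and Chaudhury [20, Thms. 3.5, 3.6] include this assumption and also rely on the Krasnoselskii–Mann theorem; see [21, 22] for related results. The behaviour of averaged operators without fixed points is described by a further theorem [3, 6].

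In this paper, we quote none of these results. One compactness argument covers both algorithms, with or without fixed points, and requires neither a conjugate function nor the averaging parameter of a composition. The Baillon–Haddad theorem cannot be bypassed, since the main theorem implies it, and we include a proof of a few lines.

The ideas behind this argument are classical. We work with strictly non-expansive operators in the sense of [7], which are close to the strongly non-expansive operators of [6] and the paracontractions of [12]. Studying the orbit of a cluster point and exploiting strict convexity go back to Edelstein [10, 11]. The reduction of ADMM to a Douglas–Rachford iteration is standard [9, 21]. Our contribution here is to combine these ideas into a complete proof from the definitions.

For the manifold structure, the proof in [13] uses the regular value theorem, several set inclusions and a block diagonalization. The case of circulant blocks was later developed in tensor language in [18]. We write down a quadratic chart instead, which we have not seen used for this purpose.

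Section 2 fixes the notation and provides the background. The main theorem is proved in Section 3, and convolutional layers are treated in Section 4. Section 5 contains concluding remarks.

## 2 Preliminaries

We write $I$ for the identity and $\|\cdot\|$ for the Euclidean norm. Matrix spaces carry the Frobenius inner product.

**Convex analysis.** Let $\Gamma_0(\mathbb R^m)$ be the set of proper, convex, lower semi-continuous functions on $\mathbb R^m$. For $h\in\Gamma_0(\mathbb R^m)$, the unique minimizer of $\frac12\|x-\cdot\|^2+h$ is denoted by $\operatorname{prox}_h(x)$. An operator on $\mathbb R^m$ is *non-expansive* if it is 1-Lipschitz. It is *$t$-averaged*, $t\in(0,1)$, if it has the form $(1-t)I+tR$ with non-expansive $R$, and *averaged* if this holds for some $t$. Thus, $A$ is $\frac12$-averaged exactly if $2A-I$ is non-expansive.

The next lemma contains all the convex analysis we need. Part i) is the Baillon–Haddad theorem, which we obtain by smoothing from the known argument for twice differentiable functions [5]; see [24] for a proof in Hilbert spaces. Part ii) is due to Moreau [19].

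**Lemma 1.**

i) If $f\colon\mathbb R^m\to\mathbb R$ is convex and differentiable with $L$-Lipschitz gradient, $L>0$, then $I-\frac2L\nabla f$ is non-expansive.

ii) If $h\in\Gamma_0(\mathbb R^m)$, then $2\operatorname{prox}_h-I$ is non-expansive.

*Proof.* i) If $f$ is smooth, its Hessian is symmetric with eigenvalues in $[0,L]$. Hence the Jacobian $I-\frac2L\nabla^2f$ has spectral norm at most 1, which gives the claim. In general, convolve $f$ with a smooth probability density supported in the $\varepsilon$-ball around $0$. The result is smooth and convex, and its gradient is $L$-Lipschitz and within $L\varepsilon$ of $\nabla f$. Now let $\varepsilon\to0$.

ii) Let $u=\operatorname{prox}_h(x)$ and $v=\operatorname{prox}_h(y)$. Comparing the minimizer $u$ with $u+s(v-u)$ and letting $s\downarrow0$ yields $h(v)-h(u)\ge\langle x-u,v-u\rangle$. Likewise, $h(u)-h(v)\ge\langle y-v,u-v\rangle$. Their sum says that $a:=u-v$ and $b:=(x-u)-(y-v)$ satisfy $\langle a,b\rangle\ge0$. Therefore,
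$$\|(2u-x)-(2v-y)\|=\|a-b\|\le\|a+b\|=\|x-y\|.\qquad\square$$

**Stiefel manifold.** The following standard facts are needed only in Section 4. For $n\ge d$, the set $\mathrm{St}(d,n):=\{C\in\mathbb R^{n,d}:C^{\mathrm T}C=I\}$ is an embedded submanifold of $\mathbb R^{n,d}$. By [1], its tangent space at $C$ and the orthogonal projection onto this space are
$$\mathcal T_C\mathrm{St}(d,n)=\{X:C^{\mathrm T}X+X^{\mathrm T}C=0\},\qquad \Pi_CX=X-\tfrac12C(C^{\mathrm T}X+X^{\mathrm T}C).\tag{1}$$
The Cayley retraction [25] is defined for $X\in\mathbb R^{n,d}$ by
$$\mathcal R_C(X):=(I-\tfrac12W)^{-1}(I+\tfrac12W)C,\qquad W:=\hat W-\hat W^{\mathrm T},\quad \hat W:=(I-\tfrac12CC^{\mathrm T})XC^{\mathrm T}.\tag{2}$$
It is smooth in $(C,X)$ and takes values in $\mathrm{St}(d,n)$, because $W$ is skew-symmetric. From $WC=\Pi_CX$ we get the retraction property $\mathcal R_C(X)=C+\Pi_CX+O(\|X\|^2)$. Moreover, $\mathcal R_C=\mathcal R_C\circ\Pi_C$, since $W$ is linear in $X$ and vanishes for $X=CS$ with symmetric $S$.

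Finally, if $X$ has full column rank, its polar factor $X(X^{\mathrm T}X)^{-1/2}$ is the unique point of $\mathrm{St}(d,n)$ nearest to $X$, see [14, Chap. 8].

## 3 Plug-and-Play Algorithms with Scaled cPNNs

Let $\mathcal D\colon\mathbb R^m\to\mathbb R^m$ be a denoiser, $f$ a data term and $\eta>0$. Starting from $x^{(0)}$, *FBS-PnP* computes
$$x^{(r+1)}=\mathcal D\bigl(x^{(r)}-\eta\nabla f(x^{(r)})\bigr).$$
Starting from $y^{(0)}$ and $p^{(0)}$, *ADMM-PnP* computes
$$\begin{aligned}
x^{(r+1)}&=\operatorname{prox}_{f/\eta}\bigl(y^{(r)}-\tfrac1\eta p^{(r)}\bigr),\\
y^{(r+1)}&=\mathcal D\bigl(x^{(r+1)}+\tfrac1\eta p^{(r)}\bigr),\\
p^{(r+1)}&=p^{(r)}+\eta\bigl(x^{(r+1)}-y^{(r+1)}\bigr).
\end{aligned}$$

An operator $A\colon\mathbb R^m\to\mathbb R^m$ is *strictly non-expansive* if for all $x,y\in\mathbb R^m$
$$\|Ax-Ay\|<\|x-y\|\qquad\text{or}\qquad Ax-Ay=x-y.\tag{3}$$
Every averaged operator $A=(1-t)I+tR$ satisfies (3). Indeed, $Ax-Ay$ is a proper convex combination of $x-y$ and $Rx-Ry$, which both lie in the closed ball of radius $\|x-y\|$ around $0$. So it lies in the open ball unless the two vectors agree.

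Property (3) also passes to compositions: either some factor shortens the difference vector, or all factors leave it unchanged. Hence the next lemma applies to every composition of averaged operators.

**Lemma 2.** Let $A$ satisfy (3), let $z^{(0)}\in\mathbb R^m$ and $z^{(r+1)}=Az^{(r)}$. If $A$ has a fixed point, then $z^{(r)}$ converges to a fixed point of $A$. Otherwise, $\|z^{(r)}\|\to\infty$.

*Proof.* Suppose that a subsequence $z^{(r_j)}$ converges to some $z$. Since $A$ is non-expansive, the step lengths $\|z^{(r+1)}-z^{(r)}\|$ are non-increasing and have a limit $\delta$. By continuity,
$$\|A^{k+1}z-A^kz\|=\lim_{j\to\infty}\|z^{(r_j+k+1)}-z^{(r_j+k)}\|=\delta\qquad\text{for all }k\ge0.$$
Thus, $A$ shortens no step of the orbit of $z$. By (3), all these steps equal $v:=Az-z$, so that $A^kz=z+kv$. Consequently,
$$\|z+r_jv-z^{(r_j)}\|=\|A^{r_j}z-A^{r_j}z^{(0)}\|\le\|z-z^{(0)}\|,$$
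and $j\to\infty$ forces $v=0$. So $z$ is a fixed point. Then $\|z^{(r)}-z\|$ is non-increasing and tends to $0$ along a subsequence, whence $z^{(r)}\to z$.

If $A$ has a fixed point, the sequence is bounded, so a convergent subsequence exists. If $A$ has none, no subsequence can converge, which means $\|z^{(r)}\|\to\infty$. $\square$

The main theorem now follows by rewriting the two algorithms.

**Theorem 3** (Convergence of PnP algorithms). Consider either of the following settings.

i) The function $f\colon\mathbb R^m\to\mathbb R$ is convex and differentiable with $L$-Lipschitz gradient, $0<\eta<\frac2L$, and $\mathcal D$ is averaged. Let $w^{(r)}:=x^{(r)}$ be generated by FBS-PnP and set
$$A:=\mathcal D\circ(I-\eta\nabla f).$$

ii) We have $f\in\Gamma_0(\mathbb R^m)$, $\eta>0$, and $\mathcal D$ is $\frac12$-averaged. Let $w^{(r)}:=(x^{(r)},y^{(r)},p^{(r)})$ be generated by ADMM-PnP and set
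$$A:=\tfrac12I+\tfrac12(2\operatorname{prox}_{f/\eta}-I)\circ(2\mathcal D-I).$$

If $A$ has a fixed point, then $w^{(r)}$ converges for every initialization. Otherwise, $\|w^{(r)}\|\to\infty$ for every initialization.

*Proof.* i) With $t:=\frac{\eta L}2\in(0,1)$, we have $I-\eta\nabla f=(1-t)I+t(I-\frac2L\nabla f)$. This operator is averaged by Lemma 1 i). Hence $A$ satisfies (3), and Lemma 2 applies to $x^{(r+1)}=Ax^{(r)}$.

ii) By Lemma 1 ii), the operator $A$ is $\frac12$-averaged and therefore satisfies (3). In terms of $z^{(r)}:=x^{(r+1)}+\frac1\eta p^{(r)}$, the algorithm reads
$$y^{(r+1)}=\mathcal Dz^{(r)},\qquad \tfrac1\eta p^{(r+1)}=z^{(r)}-\mathcal Dz^{(r)},\qquad x^{(r+2)}=\operatorname{prox}_{f/\eta}\bigl(2\mathcal Dz^{(r)}-z^{(r)}\bigr).$$
Adding the last two equations gives $z^{(r+1)}=Az^{(r)}$, so Lemma 2 applies. If $z^{(r)}$ converges, then so does $w^{(r)}$ by continuity. If $\|z^{(r)}\|\to\infty$, then $\|w^{(r)}\|\to\infty$, because $z^{(r)}=y^{(r+1)}+\frac1\eta p^{(r+1)}$. $\square$

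The hypotheses in i) and ii) are exactly those of [13, Prop. 15], where $x^{(r)}$ is claimed to converge in all cases. That claim fails even for denoisers built from cPNNs.

**Example 4.** Let $m=1$, $f=0$ and $\sigma(x)=\max(x,0)$. Consider the two-layer network $\Psi(x)=\sigma(\sigma(x)+1)=\sigma(x)+1$ and the denoiser
$$\mathcal D(x)=x-\Psi(x)=\min(x,0)-1.$$
Both are $\frac12$-averaged, since $2\Psi(x)-x=|x|+2$ and $2\mathcal D(x)-x=-|x|-2$. Starting from zero, FBS-PnP gives $x^{(r)}=-r$, and ADMM-PnP gives $x^{(r)}=y^{(r)}=-r$ and $p^{(r)}=\eta$ for $r\ge2$.

**Remark 5.** Theorem 3 i) in turn implies Lemma 1 i), so every proof of the theorem also proves this fact. To see this, let $G:=I-\eta\nabla f$ with $0<\eta<\frac2L$, and suppose that $\|Gx-Gy\|>\|x-y\|$. Then some affine map $\mathcal D$ with Lipschitz constant $q<1$ sends $Gx$ to $y$ and $Gy$ to $x$. This map is $\frac{1+q}2$-averaged, but FBS-PnP started at $x$ alternates between $x$ and $y$, contradicting the theorem. So $G$ is non-expansive, and it remains to let $\eta\uparrow\frac2L$.

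**The oracle denoiser.** In [13], a scaled network $\gamma\Psi$ predicts the noise, and $I-\gamma\Psi$ is combined with a fixed oracle image $x^*$. For completeness, we include the short computation behind [13, Lem. 18]. The parameter range below contains the range $t\in[\frac12,1]$, $0<\gamma<2$ considered there.

**Corollary 6.** Let $\Psi=(1-t)I+tR$ with non-expansive $R$ and $t\in(0,1]$. Let $x^*\in\mathbb R^m$ and $\gamma>0$ with $\gamma(1-t)<1$, and set $c:=1-\gamma+2t\gamma$. Then
$$\mathcal D(x):=\bigl(1-\tfrac1c\bigr)x^*+\tfrac1c\bigl(x-\gamma\Psi(x)\bigr)$$
is $\frac{t\gamma}c$-averaged, so that Theorem 3 i) applies. For the denoising term $f=\frac12\|\cdot-\,\bar x\|^2$, FBS-PnP converges for all $\bar x\in\mathbb R^m$, $\eta\in(0,2)$ and $x^{(0)}\in\mathbb R^m$.

*Proof.* The numbers $a:=1-\gamma(1-t)$ and $b:=t\gamma$ are positive with sum $c$, and
$$\mathcal D=\tfrac ac\,I+\tfrac bc\bigl(\tfrac{c-1}b\,x^*-R\bigr).$$
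The operator in parentheses is non-expansive, which proves the first claim. For the denoising term, $A$ has Lipschitz constant $|1-\eta|<1$ and hence a fixed point. $\square$

## 4 Convolutional Proximal Neural Networks

A layer of a cPNN has the form $T^{\mathrm T}\sigma(T\cdot+\,b)$ with an activation function $\sigma$, where $T$ or its transpose is a block convolution matrix in a Stiefel manifold. We now turn to the structure of these matrices. In this section, $n=m_1m$ and $d=m_2m$ with $m_1\ge m_2$.

### 4.1 Full Filter Lengths

For a unitary matrix $U\in\mathbb C^{m,m}$, let $\mathcal A$ be the set of real matrices of the form $U\Lambda U^*$ with complex diagonal $\Lambda$. For example, the Fourier matrix yields the circulant matrices. Let $\mathcal V^{j,k}$ be the space of matrices consisting of $j\times k$ blocks from $\mathcal A$, and set
$$\mathcal V:=\mathcal V^{m_1,m_2},\qquad\mathcal M:=\mathcal V\cap\mathrm{St}(d,n).$$
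The real linear space $\mathcal A$ is closed under products. It is also closed under transposition, since the transpose of a real matrix is its adjoint. Hence products and transposes of such block matrices again have blocks in $\mathcal A$. In particular,
$$XY^{\mathrm T}Z\in\mathcal V\qquad\text{for all }X,Y,Z\in\mathcal V.\tag{4}$$
The following proposition comprises [13, Props. 6, 7].

**Proposition 7.**

i) The set $\mathcal M$ is an embedded submanifold of $\mathcal V$, and hence of $\mathrm{St}(d,n)$. Its tangent space at $C\in\mathcal M$ is
$$\mathcal T_C\mathcal M=\mathcal V\cap\mathcal T_C\mathrm{St}(d,n)=\{CV+B:\ V\in\mathcal V^{m_2,m_2},\ B\in\mathcal V,\ V^{\mathrm T}=-V,\ C^{\mathrm T}B=0\}.$$

ii) For $C\in\mathcal M$ and $X\in\mathcal V$, the orthogonal projection of $X$ onto $\mathcal T_C\mathcal M$ is $\Pi_CX$, and $\mathcal R_C(X)=\mathcal R_C(\Pi_CX)\in\mathcal M$. In particular, (2) restricts to a retraction on $\mathcal M$.

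iii) If $X\in\mathcal V$ has full column rank, its polar factor is the unique point of $\mathcal M$ nearest to $X$.

*Proof.* i) Fix $C\in\mathcal M$ and define
$$\Theta(X):=X+\tfrac12CX^{\mathrm T}X.$$
By (4), this maps $\mathcal V$ into itself. Since $\Theta(0)=0$ and $D\Theta(0)$ is the identity, $\Theta$ is a diffeomorphism between neighbourhoods of $0$ in $\mathcal V$. Using $C^{\mathrm T}C=I$, we get
$$(C+X)^{\mathrm T}(C+X)-I=C^{\mathrm T}\Theta(X)+\Theta(X)^{\mathrm T}C.$$
So for $X\in\mathcal V$, we have $C+X\in\mathcal M$ if and only if $\Theta(X)$ lies in the linear space $\mathcal E:=\mathcal V\cap\mathcal T_C\mathrm{St}(d,n)$. Thus, $\Theta(\cdot-C)$ is a submanifold chart at $C$, and $\mathcal T_C\mathcal M=\mathcal E$.

Every $X\in\mathcal V$ has a unique representation $X=CV+B$ with $C^{\mathrm T}B=0$, namely $V=C^{\mathrm T}X\in\mathcal V^{m_2,m_2}$ and $B=X-CV\in\mathcal V$. By (1), we have $X\in\mathcal E$ exactly if $V$ is skew-symmetric. This gives the second formula. It also shows that the codimension of $\mathcal E$ in $\mathcal V$ does not depend on $C$, being the dimension of the space of symmetric matrices in $\mathcal V^{m_2,m_2}$.

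ii) By (1) and (4), the point $\Pi_CX$ of $\mathcal T_C\mathrm{St}(d,n)$ nearest to $X$ lies in the subspace $\mathcal E$, so it is also the nearest point there. By (4), left multiplication with the matrix $W$ from (2) preserves $\mathcal V$. As $(I-\frac12W)^{-1}$ is a polynomial in $W$, we obtain $\mathcal R_C(X)\in\mathcal V$. The remaining properties are inherited from $\mathrm{St}(d,n)$.

iii) Choose a real polynomial $q$ with $q(\lambda)=\lambda^{-1/2}$ at the eigenvalues of $X^{\mathrm T}X$. The polar factor equals $Xq(X^{\mathrm T}X)$ and lies in $\mathcal V$ by (4). Being the unique nearest point in $\mathrm{St}(d,n)$, it is the unique nearest point in $\mathcal M$. $\square$

### 4.2 Limited Filter Lengths

For short filters, [13, Prop. 10] states that orthogonality with zero-padding implies orthogonality with periodic boundary conditions, provided that $m\ge5l+4$. An earlier observation of Li et al. [16, App. D.2], see also [2], gives more and avoids all case distinctions. We recall their argument in the present notation.

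**Proposition 8.** Let $m\ge2l+1$, and let $a^{(j,k)}$, $j=1,\dots,m_1$, $k=1,\dots,m_2$, be real filters supported in $\{-l,\dots,l\}$. Let $T$ have the Toeplitz blocks $(a^{(j,k)}_{q-p})_{p,q=1}^m$, and let $C$ have the corresponding circulant blocks, in which $q-p$ is read modulo $m$. If $T\in\mathrm{St}(d,n)$, then all filters are supported in $\{0\}$. In particular, $C=T\in\mathrm{St}(d,n)$.

*Proof.* Fix $k$ and set $s_i:=\sum_j(a_i^{(j,k)})^2$. Within the $k$-th block column of $T$, the columns $1$, $l+1$ and $m$ have the squared norms
$$\sum_{i=-l}^0s_i,\qquad\sum_{i=-l}^ls_i,\qquad\sum_{i=0}^ls_i.$$
All three equal 1, so $s_i=0$ for $i\ne0$. $\square$

## 5 Conclusions

We derived the convergence of FBS-PnP and ADMM-PnP from two elementary non-expansiveness facts, the strict convexity of Euclidean balls and one compactness argument. The same argument shows that the fixed point assumption missing in [13] is necessary and sufficient for convergence of the full iterates. Since only (3) is used, Theorem 3 i) remains valid for every strictly non-expansive denoiser. The proof relies on the finite-dimensional setting of [13] and gives no rate of convergence. For the layers of cPNNs, the closure property (4) and one quadratic chart yield the manifold structure, the projections and the retraction.
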